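\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\rankhigh}{\textsf{rank\_high}}
\newcommand{\ranklow}{\textsf{rank\_low}}

\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}

\title{Stable, in-place parallel merging with a single\\ synchronization step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note shows that stable parallel merging with a single
synchronization step does not need an output array. Two adjacent,
ordered sequences of $n$ and $m\leq n$ elements can be merged stably
and in place by $p\leq n$ asynchronous processing elements in
$O(n/p+\log n)$ operations each, with one barrier and $O(1)$ extra
words per processing element. This assumes a shared memory with
concurrent reads, in which single elements are read and written
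atomically and the extra words are initially zero.

If data races are forbidden, the same time bound is achieved with one
barrier and $O(1+\log(n/p))$ words per processing element, with one
barrier and $O(1)$ words when $p\leq\sqrt{n}$, and with two barriers
and $O(1)$ words for all $p\leq n$. One barrier is then the minimum:
without it, a race-free, in-place merge that only compares and copies
elements takes $\Omega(n)$ operations on some processing element.
\end{abstract}

\section{Introduction}

Most parallel, two-way merge algorithms use binary search to cut the
input into independent subproblems, and write the solutions to a
separate array. Tr\"aff~\cite{Traff12} showed that ordered sequences
of lengths $n$ and $m\leq n$ can in this way be merged stably by $p$
processing elements in $O(n/p+\log n)$ operations, with one
synchronization step and constant space per processing element besides
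the input and output arrays. Siebert and Tr\"aff~\cite{SiebertTraff13},
building on~\cite{AklSantoro87}, obtained perfect load balance and
$O(n/p+\log m)$ operations with no synchronization. Both algorithms
depend on the input never being overwritten, and so need $n+m$
additional cells.

The output array can be avoided. Following Guan and
Langston~\cite{GuanLangston91}, Katajainen, Levcopoulos and
Petersson~\cite{KLP93} merge stably with $O(1)$ extra words per
processing element, in $O(n/p+\log n)$ steps on an EREW PRAM and
$O(n/p+\log\log m)$ steps on a CREW PRAM. In these models, as in the
recent in-place model of~\cite{GoodrichSridhar26}, the processing
elements are synchronized after every step. The in-place algorithms
for asynchronous machines use a growing number of rounds:
$O(n^{\epsilon})$ rounds with $O(n^{1-\epsilon})$ space
in~\cite{GuObeyaShun21}, $O(\log n)$ rounds of block exchanges
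in~\cite{HuttonMelrod25}, and either $\log p$ levels of recursion or a
sequential redistribution in~\cite{Bramas20}. For $p=O(\sqrt{n})$, the
multiway bitonic merge of Nakatani et al.~\cite{Nakatani89} can be run
in place in two phases, but it is not stable.

This note removes the output array from the theorem of~\cite{Traff12}
and keeps the time bound, the stability, the constant space per
processing element and the single synchronization step. For general
$p$ this uses atomic reads and writes and initially cleared flags. A
version without data races needs neither, and uses $O(1+\log(n/p))$
words per processing element, or $O(1)$ words if $p\leq\sqrt{n}$ or if
a second synchronization step is allowed. No earlier stable, in-place
merge algorithm appears to achieve $O(n/p+\log n)$ operations for all
$p$ with any constant number of synchronization steps. All algorithms
given here are deterministic and use concurrent reads.

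The difficulty is that the permutation to be carried out can have long
cycles, which must be cut into short pieces before any processing
element has had time to follow them. The solution is to change the
permutation. After a local merge and a local shift by one position, the
remaining moves form at most $p$ disjoint paths of equal length with
known starting points. The co-ranks used for this are those
of~\cite{AklSantoro87,SiebertTraff13}.
Observation~\ref{obs:colors} is a form of the bitonic decomposition
of~\cite{Nakatani89}, and a property of the same kind is used to avoid
bank conflicts on GPUs in~\cite{BerneySitchinava25}. The contributions
are the decomposition into paths, and the methods of
Section~\ref{sec:single} for obtaining co-ranks while the input is
being overwritten.

\section{The merge algorithm}
\label{sec:algorithm}

An array $X$ holds a non-decreasing sequence $A$ of $n$ elements,
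followed by a non-decreasing sequence $B$ of $m$ elements. Keys may be
repeated. The task is to leave the stable merge of $A$ and $B$ in $X$:
elements with equal keys must keep their relative order. Assume
$1\leq m\leq n$ and $2\leq p\leq n$. The algorithms do not depend on
which sequence is the longer, and $p=1$ is the sequential case.

A \emph{word} holds an element or an integer of $O(\log n)$ bits.
Elements can only be compared and copied. The usual arithmetic and bit
operations, including finding the lowest set bit, take constant time.
Each processing element knows $n$, $m$, $p$ and its own index. A
\emph{synchronization step} is a barrier. The barriers divide the
computation into \emph{phases}, within which the operations of the
processing elements are interleaved arbitrarily. Operation counts are
per processing element and hold for every interleaving, so no waiting
takes place except at the barriers. An algorithm is \emph{race-free}
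if no word written by one processing element is accessed by another in
the same phase, as in the asynchronous PRAM of~\cite{Gibbons89}.

One sequential result is used: two adjacent, ordered sequences of total
length $k$ can be merged stably in $O(k)$ operations with $O(1)$ extra
words, by comparing and copying elements
only~\cite{GKP00,TrabbPardo77}.

Let $\ell$ be the smallest power of two with $\ell\geq 2(n+m)/p$, so
that $\ell=O(n/p)$. Extend $A$ at the front with fewer than $\ell$
sentinels $-\infty$, and $B$ at the back with fewer than $\ell$
sentinels $\infty$, such that the new lengths $n'$ and $m'$ are
multiples of $\ell$. Indices start at $0$ and from now on refer to the
extended arrays. The sentinel cells will never be written and take no
space. The notation $A[j]$ and $B[k]$ always refers to the input
elements, which initially are in the cells $X[j]$ and $X[n'+k]$.

Divide $X$ into $q=(n'+m')/\ell$ consecutive \emph{blocks} of $\ell$
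cells. Since $2\leq q<p/2+2$, it holds that $q\leq p$. For
$0\leq i\leq q$, the \emph{co-ranks} $a_i$ and $b_i=i\ell-a_i$ are the
numbers of elements from $A$ and from $B$ among the first $i\ell$
elements of the stable merge. For $0\leq i<q$, \emph{group} $i$ is the
set of the $\ell$ cells that initially hold $A[a_i,\ldots,a_{i+1}-1]$
and $B[b_i,\ldots,b_{i+1}-1]$. These are called the elements of group
$i$, and they must end up in block $i$. Finally, the \emph{color} of
cell $X[x]$ is $x\bmod\ell$ if $x<n'$, and $(-1-x)\bmod\ell$ otherwise.
Each block has one cell of each color, in increasing order in $A$ and
in decreasing order in $B$. An example is shown in
Figure~\ref{fig:example}.

\begin{figure}
\begin{center}
\begin{tabular}{r|cccc|cccc|cccc|ccc}
\multicolumn{1}{c}{} & \multicolumn{8}{c}{$A$} & \multicolumn{4}{c}{$B$} \\
cell: & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10 & 11 & $S_0$ & $S_1$ & $S_2$ \\
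\hline
color: & 0 & 1 & 2 & 3 & 0 & 1 & 2 & 3 & 3 & 2 & 1 & 0 \\
group: & 0 & 0 & 0 & 1 & 1 & 1 & 2 & 2 & 0 & 1 & 2 & 2 \\
\hline
input: & 1 & 3 & 4 & 6 & 7 & 8 & 10 & 12 & 2 & 5 & 9 & 11 \\
after Step~\ref{step:local}: & -- & 1 & 2 & 7 & -- & 5 & 11 & 10 & 3 & 6 & 12 & -- & 4 & 8 & 9 \\
after Step~\ref{step:route}: & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10 & 11 & 12 \\
\end{tabular}
\end{center}
\caption{A merge with $n=8$, $m=4$, $\ell=4$ and $q=3$. A dash marks a
  cell whose content is no longer needed. In Step~\ref{step:route},
  three processing elements copy along the disjoint paths of cells
  $0\leftarrow1\leftarrow2\leftarrow8\leftarrow S_2$,
  $4\leftarrow5\leftarrow9\leftarrow7\leftarrow S_1$ and
  $11\leftarrow10\leftarrow6\leftarrow3\leftarrow S_0$. The color
  increases by one from each cell of a path to the next.}
\label{fig:example}
\end{figure}

\begin{observation}
\label{obs:colors}
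Group $i$ has exactly one cell of each color $t$. With
$u=(t-a_i)\bmod\ell$, the index of this cell is
\[
c(i,t)=\begin{cases}
a_i+u & \text{if } u<a_{i+1}-a_i,\\
n'+b_i+\ell-1-u & \text{otherwise.}
\end{cases}
\]
\end{observation}

Indeed, as $u$ goes from $0$ to $\ell-1$, the formula lists the cells of
$A[a_i],\ldots,A[a_{i+1}-1]$ and then those of
$B[b_{i+1}-1],\ldots,B[b_i]$. Modulo $\ell$, the color is $a_i+u$ in the
first case and $u-b_i$ in the second. Both are congruent to $t$, because
$a_i+b_i=i\ell$.

The co-rank $b_i$ is found as follows. Let $k\geq1$ and $j=i\ell-k$. If
$k>m'$ or $j<0$, then $b_i<k$. Otherwise, if $j\geq n'$, then
$b_i\geq k$. In the remaining case
\begin{equation}
\label{eq:test}
b_i\geq k \quad\Longleftrightarrow\quad B[k-1]<A[j],
\end{equation}
since $B[k-1]$ is among the first $i\ell$ elements of the merge exactly
when at most $j$ elements of $A$ precede it. The \emph{search} for
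$b_i$ uses this test to determine the bits of $b_i$, for
$h=\floor{\log_2 m'},\ldots,0$ in turn. For bit $h$ it tests
$k=\kappa_h(b_i)$, where $\kappa_h(\beta)$ denotes the unique odd
multiple $k$ of $2^h$ with
\begin{equation}
\label{eq:kappa}
k-2^h\leq\beta<k+2^h.
\end{equation}
This number depends only on the bits of $\beta$ above bit $h$. The
search takes $O(\log m+\log\ell)$ operations.

Give each group $i$ a spare word $S_i$, and define a virtual array
$V_i$ by letting $V_i[t]$ stand for the cell $X[c(i,t)]$ for
$0\leq t<\ell$, and $V_i[\ell]$ for $S_i$. Given $a_i$ and $a_{i+1}$,
an access to $V_i$ takes constant time. Let $e_i$ be the number of
sentinels in group $i$, that is, $e_0=n'-n$, $e_{q-1}=m'-m$, and $e_i=0$
otherwise. Group $i$ and block $i$ have the same sentinel cells, and
these have the colors $0,\ldots,e_i-1$. Each processing element $i<q$
executes the following steps, with a barrier after
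Step~\ref{step:search} and after Step~\ref{step:local}.

\begin{enumerate}
\item
\label{step:search}
Search for $b_i$ and $b_{i+1}$, and store $a_i$ and $a_{i+1}$ in row
$i$ of a shared table.
\item
\label{step:local}
\begin{enumerate}
\item
Arrange the elements in $V_i[e_i,\ldots,\ell-1]$ in stably merged
order. If $i\ell\geq n'$, reverse the result.
\item
For $t=\ell-1,\ldots,e_i$, copy $V_i[t]$ to $V_i[t+1]$.
\end{enumerate}
\item
\label{step:route}
Set $g\leftarrow i$. For $t=0,\ldots,\ell-1$:
\begin{enumerate}
\item
Set $x\leftarrow c(g,t)$, and then $g\leftarrow\floor{x/\ell}$.
\item
Unless $X[x]$ is a sentinel cell, copy $V_g[t+1]$ to $X[x]$.
\end{enumerate}
\end{enumerate}

By the proof of Observation~\ref{obs:colors}, $V_i[e_i,\ldots,\ell-1]$
initially is a cyclic shift of the group's proper elements from $A$, in
order, followed by those from $B$ in reverse order. The shift and the
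two lengths follow from the co-ranks. Step~2(a) therefore consists of a
rotation (three reversals), at most two further reversals and one
sequential merge, and takes $O(\ell)$ operations and $O(1)$ words.
After Step~2(a), $V_i[t]$ holds the element that belongs in the cell of
color $t$ in block $i$, for $e_i\leq t<\ell$. After Step~2(b), this
element is in $V_i[t+1]$. The groups are disjoint, so
Step~\ref{step:local} is race-free.

\begin{observation}
\label{obs:paths}
In Step~\ref{step:route}, every non-sentinel cell of $X$ is written
exactly once. It is read only by the processing element that writes it,
and only before the write.
\end{observation}

For the proof, let $g_t(i)$ be the value of $g$ on processing element
$i$ at the start of iteration $t$. Then $g_0(i)=i$ and
$g_{t+1}(i)=\floor{c(g_t(i),t)/\ell}$. Every group and every block has
exactly one cell of color $t$, so $g\mapsto\floor{c(g,t)/\ell}$ is a
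permutation of $\{0,\ldots,q-1\}$. By induction, every $g_t$ is a
permutation. Now consider the cell $X[c(g,t)]$, and let $i$ be the
unique index with $g_t(i)=g$. Cells of color $t$ are written only in
iteration $t$, and this one is written by processing element $i$. Cells
of color $t$ are read only in iteration $t-1$, in which processing
element $i'$ reads at most $V_{g_t(i')}[t]$. Hence only $i'=i$ can read
the cell, and it does so before the write.

The table and the spare words are not modified in
Step~\ref{step:route}. The step is thus race-free, and every read
returns the value left by Step~\ref{step:local}. The cell of color $t$
in block $g$ receives $V_g[t+1]$, which is the element that belongs
there. Each of the $\ell$ iterations takes constant time. This proves:

\begin{theorem}
\label{thm:two}
Two adjacent, ordered sequences of $n$ and $m\leq n$ elements can be
merged stably and in place by $p\leq n$ processing elements in
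$O(n/p+\log m)$ operations, by a race-free algorithm with two
synchronization steps and $O(1)$ extra words per processing element.
\end{theorem}

\section{A single synchronization step}
\label{sec:single}

The first barrier only keeps the local merges from disturbing the
searches. Three ways of removing it are given. The first two
\emph{protect} some cells. A protected cell $X[c(i,t)]$ has a shared
\emph{shadow} word, into which processing element $i$ copies it at the
start of Step~\ref{step:local}, and $V_i[t]$ then stands for the shadow.
A protected cell is thus not written before Step~\ref{step:route}. That
step writes to $X$ as before and only reads the shadows, so its
analysis is unchanged.

\paragraph{Protecting the searches.}
Protect the cell of color $t$ in group $g$ if $t=0$, or if
\[
t\equiv-\kappa_h(b_g)\quad\text{or}\quad t\equiv-\kappa_h(b_{g+1})\pmod{\ell}
\]
for some $h$ with $2^h<\ell$. Here $h$ can only be the position of the
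lowest set bit of $t$. With one shadow for color $0$ and two for each
$h$, a group needs $1+2\log_2\ell$ shadows, and $V_g[t]$ is still
located in constant time from row $g$ of the table. If both congruences
hold, the first of the two shadows is used. Although many searches may
enter a group, its own two co-ranks account for all of them.

\begin{observation}
\label{obs:protected}
On the unmodified input, every cell read by a search is protected.
\end{observation}

Consider the test for bit $h$ in the search for $b_i$, with
$k=\kappa_h(b_i)$ and $j=i\ell-k$. The cells of $B[k-1]$ and $A[j]$ both
have color $(-k)\bmod\ell$. This is $0$ if $2^h\geq\ell$, so assume
$2^h<\ell$. Take one of the two cells, let $g$ be its group, and put
$g'=g$ if $i\leq g$ and $g'=g+1$ otherwise. Note that both sequences of
co-ranks are non-decreasing.

If the cell is that of $B[k-1]$, then $b_g<k\leq b_{g+1}$, so either
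$b_i\leq b_{g'}<k$ or $k\leq b_{g'}\leq b_i$. As $b_i$
satisfies~(\ref{eq:kappa}), so does $b_{g'}$, and $k=\kappa_h(b_{g'})$.

If the cell is that of $A[j]$, then $a_g\leq j<a_{g+1}$, so either
$a_i\leq a_{g'}\leq j$ or $j<a_{g'}\leq a_i$. By~(\ref{eq:kappa}),
$j-2^h<a_i\leq j+2^h$, and hence the same bounds hold for $a_{g'}$. For
$k'=g'\ell-j$ they say that $k'-2^h\leq b_{g'}<k'+2^h$. Since
$k'\equiv k\pmod{\ell}$ and $2^{h+1}$ divides $\ell$, the number $k'$ is
an odd multiple of $2^h$. Thus $k'=\kappa_h(b_{g'})$. In both cases the
cell is protected.

Now omit the first barrier. By induction over the operations of any
interleaving, the searches read only protected cells, find them
unmodified and return the true co-ranks, and each processing element
writes only to unprotected cells of its own group and to its own extra
words. The algorithm is therefore correct and race-free, and uses
$O(\log\ell)$ words per processing element.

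\paragraph{Searching while the elements move.}
Assume now that reads and writes of single words are atomic, that is,
each read returns the value last written in the interleaving. Then it
suffices to protect the cells of color $0$. Each row of the table gets
a flag, initially zero. After its searches and before its first write
to $X$, processing element $g$ scans its group and stores in row $g$
the smallest key $\mu_g$, the largest key $M_g$, and
\begin{align*}
L_g&=b_g+|\{k: b_g\leq k<b_{g+1},\ B[k]<M_g\}|,\\
U_g&=a_g+|\{j: a_g\leq j<a_{g+1},\ A[j]\leq\mu_g\}|.
\end{align*}
It then sets its flag. The following invariant will hold throughout the
first phase: every cell holds an element of its own group; the cells of
color $0$ and all groups whose flag is zero are unmodified; and every
row whose flag is set is correct.

\begin{observation}
\label{obs:atomic}
As long as the invariant holds, any co-rank $b_i$ can be computed in
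$O(\log n)$ operations with $O(1)$ words, regardless of concurrent
writes.
\end{observation}

Run the search on the current contents of the cells. Since $b_i\geq k$
is equivalent to $a_i\leq j$, one of the two cells compared
in~(\ref{eq:test}) is in a group below $i$, and the other is in a group
$i$ or above. The test is to decide which is which. If the two keys read
are different, the smaller one comes from the lower group, and the test
is decided correctly.

If both keys are equal to some $v$, abandon the search. The last
element of group $i-1$ and the first element of group $i$, in merged
order, then also have key $v$. As in~\cite{Traff12}, let
$\ranklow(v,B)$ be the number of elements of $B$ smaller than $v$, and
$\rankhigh(v,A)$ the number of elements of $A$ not larger than $v$. By
stability, the first $i\ell$ elements of the merge contain either no
element of $B$ with key $v$, or all elements of $A$ with key $v$. Hence
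one of the inequalities $b_i\geq\ranklow(v,B)$ and
$a_i\leq\rankhigh(v,A)$ is an equality, and
\[
b_i=\max\{\ranklow(v,B),\ i\ell-\rankhigh(v,A)\}.
\]

To find $\ranklow(v,B)$, call group $g$ \emph{critical} if
$\mu_g<v\leq M_g$. At most one group is critical. For a cell in any
other group, the truth of ``the content is smaller than $v$'' never
changes. A critical group $g$ has $g<i$, so $M_g=v$ and
$L_g=\ranklow(v,B)$. Count the cells of color $0$ with content smaller
than $v$, by one binary search among those of $A$ and one among those of
$B$. If their number is $z$, then by Observation~\ref{obs:colors} only
group $z-1$ or group $z$ can be critical.

Now perform an ordinary binary search for $\ranklow(v,B)$ in the cells
of $B$. It stops after $O(\log n)$ steps, whatever it reads.
\emph{Afterwards}, read the flags of groups $z-1$ and $z$, if these
groups exist. If a flag is set and its row shows that the group $g$ is
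critical, return $L_g$. Otherwise there is no critical group, or the
critical group was unmodified during the whole binary search, so the
result of that search is correct. (Validating a read afterwards is a
standard device, cf.~\cite{Lamport77}; here no retry is needed.)

The value $\rankhigh(v,A)$ is found in the same way in the cells of $A$,
with ``at most $v$'' in place of ``smaller than $v$''. A group is then
critical if $\mu_g\leq v<M_g$, which implies $g\geq i$, $\mu_g=v$ and
$U_g=\rankhigh(v,A)$. This proves the observation.

The invariant holds initially. While it holds, every processing element
that completes its searches has the true co-ranks. It therefore stores a
correct row, and only after setting its flag does it copy elements of
its group among the unprotected cells of that group. So every operation
of the first phase preserves the invariant, and the first barrier can
be omitted with only $O(1)$ words per processing element.

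\paragraph{Few processing elements.}
For $p\leq\sqrt{n}$, constant space is possible without races. Increase
$\ell$ by a factor of $8$, such that $\ell\geq16p$ and still
$2\leq q\leq p$. Let \emph{column} $t$ consist of the $q$ cells of color
$t$. It holds an ordered sequence from $A$ followed by one from $B$, and
by Observation~\ref{obs:colors} it has one element from each group.
Merging the column stably therefore moves the element in $X[c(i,t)]$ to
the cell of color $t$ in block $i$, and leaves sentinels where they are.
As in~\cite{Nakatani89}, the first phase merges the columns and the
second phase merges within the blocks. The latter is done by Step~2(a),
with $V_i[t]$ now standing for the cell of color $t$ in block $i$.

What remains is to pass the co-ranks to the second phase, since with
repeated keys they cannot be read off the merged columns. Write
$a_j=f_j\ell+r_j$ with $0\leq r_j<\ell$. For $0\leq j\leq q$, the number
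of elements from $A$ among the first $j$ elements of the merged column
$t$ is
\begin{equation}
\label{eq:alpha}
\alpha_j(t)=\begin{cases}f_j+1&\text{if }t<r_j,\\ f_j&\text{otherwise.}\end{cases}
\end{equation}
A read-only scan of the still unmerged column yields
$\alpha_0(t),\ldots,\alpha_q(t)$ in turn, with $O(q)$ operations and
$O(1)$ words. A constant number of such scans can be run side by side.

Let $s$ be the largest power of two not above $p$. Divide the columns
into $s$ \emph{slices} of $w=\ell/s\geq16$ consecutive colors. The first
and the last column of a slice are its \emph{border} columns, and eight
fixed other columns are its \emph{code} columns. With $H=\ceiling{q/2}$,
let \emph{pair} $i$ consist of blocks $i$ and $i+H$, for
$0\leq i<\floor{q/2}$. In the first phase, one processing element per
slice does the following.

\begin{enumerate}
\item[(i)]
For all $j$ and all colors $t-1,t$ in the slice with
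$\alpha_j(t-1)\neq\alpha_j(t)$, store $r_j=t$ in the table. For the last
slice, also store $f_j=\alpha_j(\ell-1)$ for all $j$.
\item[(ii)]
For each border column $t$, consider the string of $q$ letters $A$ and
$B$ that gives the origins of its elements in merged order. Store a
\emph{summary} consisting of $\alpha_H(t)$ and the letters and lengths
of the last four runs of equal letters in positions $0,\ldots,H-1$ and of
the first four runs in positions $H,\ldots,q-1$ (all runs, if there are
fewer).
\item[(iii)]
Merge the code columns. For each pair $i$, compute the eight bits
$\alpha_j(t)\bmod2$, where $t$ is a border column and
$j\in\{i,i+1,i+H,i+H+1\}$. For the first and the last pair, which may
contain sentinels, store these bits in the table. For every other pair,
assign one bit to each code column, and exchange the elements of that
column in blocks $i$ and $i+H$ if the bit is $1$ and their keys differ.
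\item[(iv)]
Merge the remaining columns.
\end{enumerate}

Storing a bit in the order of two elements is a well-known
technique~\cite{Munro86}. By~(\ref{eq:alpha}), $r_j$ is stored exactly
when it is not a multiple of $w$, and then by a single processing
element. The phase is race-free, takes $O(wq)=O(\ell)$ operations, and
uses a table of $O(p)$ words.

In the second phase, one processing element is assigned to each pair.
If $q$ is odd, another takes the unpaired block $H-1$, whose bits
($j=H-1,H$) are among those in the table. Each goes through the slices
in order and obtains its bits. For a pair $i$ other than the first and
the last, it compares the two elements in each code column. If their
keys differ, their order gives the bit, and an exchange is undone.

If the keys are equal in some code column, no exchange was made there,
and the summaries are used instead. In this case groups $i$ and $i+H$
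have a key in common, so all elements of groups $i+1,\ldots,i+H-1$ have
this key. By stability, positions $i+1,\ldots,i+H-1$ in the string of a
border column consist of letters $A$ followed by letters $B$. Positions
$i,\ldots,i+H$ thus contain at most four runs. Since $i<H\leq i+H$, the
summary covers all these positions, and gives $\alpha_j(t)$ for any $j$
with $i\leq j\leq i+H+1$ in constant time.

By~(\ref{eq:alpha}), $f_j$ and the parity of $\alpha_j(t)$ tell whether
$t\geq r_j$. For each required $j$, the processing element remembers
the smallest border color $t\geq r_j$, which exists since $\ell-1$ is a
border color. If $t$ is the first color of its slice, then $r_j=t$.
Otherwise $r_j$ is not a multiple of $w$ and is found in the table. The
co-ranks are thus recovered, and all exchanges undone, with $O(s)$
operations and $O(1)$ words. Step~2(a) on the at most two blocks
completes the merge in $O(\ell)$ operations. In this phase the table is
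only read, and each block is accessed by one processing element.

Together, the three constructions give the main result.

\begin{theorem}
\label{thm:one}
Two adjacent, ordered sequences of $n$ and $m\leq n$ elements can be
merged stably and in place by $p\leq n$ processing elements in
$O(n/p+\log n)$ operations with a single synchronization step. The
number of extra words per processing element is
\begin{enumerate}
\item[(a)]
$O(1)$, if words are read and written atomically and the extra words
are initially zero;
\item[(b)]
$O(1+\log(n/p))$ with a race-free algorithm; and
\item[(c)]
$O(1)$ with a race-free algorithm, if $p\leq\sqrt{n}$.
\end{enumerate}
In cases (b) and (c) the number of operations is $O(n/p+\log m)$.
\end{theorem}

For race-free algorithms the last synchronization step cannot be
removed, in contrast to merging into a separate
array~\cite{SiebertTraff13}.

\begin{observation}
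A race-free algorithm with no synchronization step that only compares
and copies elements, and leaves the merged sequence in $X$, takes more
than $n$ operations on some processing element in the worst case. This
holds for every $p$ and any amount of extra space.
\end{observation}

Index the cells without sentinels, and take distinct keys with $B[0]$
below all of $A$ and the rest of $B$ above. All of $X[0],\ldots,X[n]$
must be written, and $X[j+1]$ must receive $A[j]$ for $0\leq j<n$. In a
single race-free phase, no processing element reads anything that another
has written. The one that writes $X[j+1]$ must therefore itself read
$X[j]$, and is then the only one allowed to write $X[j]$. It follows that
one processing element writes all $n+1$ cells.

\section{Applications and remarks}

The stable merge sort of~\cite{Traff12} can now be run in place within
the same $O(n\log n/p+\log p\log n)$ operations. Round $p$ down to a
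power of two. Each processing element first sorts $O(n/p)$ consecutive
elements by bottom-up, sequential, in-place merging. In round
$r=1,\ldots,\log_2p$, pairs of adjacent runs are merged by
Theorem~\ref{thm:two} with up to $2^r$ processing elements per pair.
The resulting sort is stable and race-free, and uses $O(1)$ extra words
per processing element and $3\log_2p$ synchronization steps.

Steps~2(b) and~\ref{step:route} make no comparisons, and need only that
each group has one cell of each color. They therefore also carry out any
given permutation of $p$ blocks of $\ell$ elements in place, in
$O(\ell)$ operations with one barrier: let group $i$ be the block that
is to be moved to position $i$. Unlike the general method of permuting
by two rounds of exchanges~\cite{Yang12}, this requires no knowledge of
the cycles of the permutation.

No EREW implementation is claimed for the algorithms of this note; for
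that synchronous model, in-place merging is covered by~\cite{KLP93}. It
remains open whether a single synchronization step, freedom from races
and $O(1)$ words per processing element can be combined with
$O(n/p+\log n)$ operations when $p$ is much larger than $\sqrt{n}$.

\end{document}
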